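# Sharp Thresholds for the Number of Big Jumps in Heavy-Tailed Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the one-big-jump description of large deviations extends to heavy tails with no regularity. Let $S_m$ be a sum of $m$ independent copies of a variable $X$ with mean zero and variance one, and let $\mathbb P(X>x)=e^{-I(x)}$ with $I(x)=x^{\rho+o(1)}$. We find explicit critical orders $\theta_2<\theta_3<\dots<1$, where $\theta_2\approx0.739$. If $\rho<\theta_k$, there is a set of levels $x$ of positive lower logarithmic density on which, given $S_m>x$, fewer than $k$ summands exceed any fixed fraction of $x$ with probability tending to one, uniformly in $m\le x^2$. On this set we also find the asymptotics of $\log\mathbb P(S_m>x)$ for all $m=o(x^2)$. For each $\rho\in(\theta_k,1)$ we construct a distribution with $I(x)\asymp x^\rho$ for which, at every large level, some sample size $m\asymp x^{2-\rho}$ forces at least $k$ big jumps. For $0<\rho<\theta_k$, the best possible bound on the logarithmic density of the exceptional levels is $\rho/\theta_k$.

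*Mathematics Subject Classification:* 60F10, 60G50, 60E15.

## I. Introduction

A large deviation of a heavy-tailed sum is usually explained by one large summand, possibly helped by a Gaussian fluctuation of the others. A. V. Nagaev [2] established this picture for Weibull tails, and it has since been developed for wide classes of regular tails [3]–[5].

Bakhshizadeh, Maleki and de la Peña [1] approach the subject through concentration inequalities. Starting from a bound $\mathbb P(X>x)\le e^{-I(x)}$, their truncation argument gives, at each level $x$, an inequality valid for every sample size. They propose it as a tool for all distributions with finite variance, and read it as saying that a single summand causes the deviation even as the sample grows. They verify its sharpness away from the transition between the Gaussian and one-jump regimes, either for polynomial tails or under a boundedness condition on a truncated exponential moment.

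We ask how much of this picture survives when the transition is included and the tail is arbitrary. Two facts frame the question.

1. The picture cannot hold at all levels. Just above an isolated atom, two jumps to that atom may be much more likely than one jump to the next.
2. For two nonnegative summands it always holds at some levels. Foss and Korshunov [7], extending Rudin [6], proved that $\liminf_{x\to\infty}\mathbb P(S_2>x)/\mathbb P(X>x)=2$ for every heavy-tailed distribution on $[0,\infty)$.

One might therefore hope that every heavy-tailed distribution with finite variance has arbitrarily high levels at which the picture is correct for all sample sizes together. We show that this is true when $I$ has order of growth below $\theta_2\approx0.739$, and false for every order between $\theta_2$ and $1$. More generally, the order above which $k$ big jumps can be forced at every level is

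$$\theta_k=\min_{g\ge0}\ \frac{\log\big(k+\frac{g^2}{2g+1}\big)}{\log(k+g)},\qquad k\ge2.\tag{1}$$

Several big jumps are known to occur for path events [10] and for random vectors [11]. Here they occur for the event $\{S_m>x\}$ and one fixed distribution on the line, whose tail lies between two Weibull tails of the same index.

Our probability estimates use the truncation method of [1]. The good levels are a version of Pólya peaks [12, Section 2.5], and their density estimate is the classical rising-sun argument. Its form parallels Barry's density version of the $\cos\pi\rho$ theorem [13]. Lacunary atomic distributions are a standard source of counterexamples; see [7, Section 9]. The new ingredients are the extremal problem that produces (1) and a construction that matches it at every level.

## II. Our main contributions

### A. Levels with few big jumps

Throughout, $X,X_1,X_2,\dots$ are independent and identically distributed, with mean zero and variance one, and $\bar F(x)=\mathbb P(X>x)>0$ for all $x$. We write

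$$I(x)=-\log\bar F(x),\qquad S_m=\sum_{i\le m}X_i,\qquad N_m(y)=\#\{i\le m:X_i>y\}.$$

Thus $I$ is the basic rate capturing function of [1].

**Definition 1.** The *lower* and *upper orders* $\underline\rho$ and $\overline\rho$ of $X$ are the lower and upper limits of $\log I(x)/\log x$ as $x\to\infty$. The *lower* and *upper logarithmic densities* of $E\subset[1,\infty)$ are the lower and upper limits of $(\log T)^{-1}\int_{E\cap[1,T]}dx/x$ as $T\to\infty$. In both cases we drop the adjective when the limits agree.

The cost of one jump above $y>0$ among $m$ summands is $H_m(y)=(I(y)-\log m)_+$. We set $H_m(0)=0$. The cost of reaching $x$ with at most $j$ jumps and a Gaussian fluctuation is

$$R_j(m,x)=\inf_{y_1,\dots,y_j\ge0}\Big\{\sum_{i\le j}H_m(y_i)+\frac1{2m}\Big(x-\sum_{i\le j}y_i\Big)_+^2\Big\}.\tag{2}$$

By monotonicity, one may restrict the infimum to $y_i\le x$.

The ratio in (1) equals $1$ at $g=0$, is less than $1$ for $g>0$, and tends to $1$ at infinity. Hence the minimum is attained and $0<\theta_k<1$. Numerically,

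$$\theta_2\approx0.739,\qquad\theta_3\approx0.797,\qquad\theta_4\approx0.822.$$

The inequality $(k+1+g)^{\theta_k}<1+(k+g)^{\theta_k}$ shows that $\theta_k$ increases strictly. The inequality $k+g^2/(2g+1)\ge(k+g)/2$ shows that $\theta_k\to1$.

The next lemma is the source of these constants. In it, the level and the cost of reaching it in one jump are both normalized to $1$.

**Lemma 1.** *Let $c>0$, $u_1,\dots,u_\ell\in(0,1]$ and $a_i\ge u_i^{\theta_k}$. For $A\subset\{1,\dots,\ell\}$ put*

$$f(A)=\sum_{i\in A}a_i+c\Big(1-\sum_{i\in A}u_i\Big)_+^2.$$

*Then $\min_Af(A)\ge\min\{1,\ \min_{|A|<k}f(A)\}$.*

*Proof.* Write $\theta=\theta_k$. It suffices to show that a minimizer $A$ with $|A|\ge k$ has $f(A)\ge1$. This is clear if $\sum_Au_i\ge1$, since $a_i\ge u_i$.

Otherwise, let $u$ be the smallest $u_i$ with $i\in A$, and write $1-\sum_Au_i=gu$. Deleting the index of $u$ cannot lower $f$, so $cu^2(2g+1)\ge u^\theta$. With $w_i=u_i/u\ge1$ we have $1=u^\theta(\sum_Aw_i+g)^\theta$, and therefore

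$$\frac{f(A)-1}{u^\theta}\ge\sum_Aw_i^\theta-\Big(\sum_Aw_i+g\Big)^\theta+\frac{g^2}{2g+1}.$$

For fixed $g$, the right side is nondecreasing in each $w_i\ge0$. Lower $k$ of the $w_i$ to $1$ and the others to $0$. The result is $k-(k+g)^\theta+g^2/(2g+1)$, which is nonnegative by (1). ∎

For $y\ge1$ put $J(y)=I(y)-2\log y$. Cantelli's inequality gives $J(y)\ge\log(1+y^{-2})$, and finite variance gives $J(y)\to\infty$. In particular $\inf J>0$.

**Definition 2.** For $\theta>0$, the set $\mathcal P_\theta$ of *$\theta$-peaks* consists of those $x\ge1$ for which

$$J(y)\ge(y/x)^\theta J(x)\qquad\text{for all }1\le y\le x.$$

**Theorem 1 (Few big jumps).** *Let $k\ge2$ and $0<\theta\le\theta_k$. The set $\mathcal P_\theta$ has lower logarithmic density at least $1-\overline\rho/\theta$ and upper logarithmic density at least $1-\underline\rho/\theta$. Moreover:*

*(a) Along every sequence with $x\in\mathcal P_\theta$ and $m=o(x^2)$,*

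$$-\log\mathbb P(S_m>x)\sim R_{k-1}(m,x).\tag{3}$$

*(b) If $\theta<\theta_k$, then for every $\epsilon>0$, as $x\to\infty$ in $\mathcal P_\theta$,*

$$\max_{1\le m\le x^2}\mathbb P\big(N_m(\epsilon x)\ge k\mid S_m>x\big)\to0.\tag{4}$$

The proof is in Section V-C.

**Remark 1.** Take $k=2$. If $X$ has order zero, the one-jump picture holds on a set of logarithmic density one. This covers every tail bounded below by a polynomial or lognormal tail, however irregular it is. If merely $\mathbb EX_+^p=\infty$ for some $p$, then $\underline\rho=0$ and the set has upper logarithmic density one.

### B. Distributions with many big jumps at every level

**Theorem 2 (Many big jumps).** *Let $k\ge2$, $\theta_k<\theta<1$ and $0<\rho\le\theta$. There are a symmetric $X$ with variance one and order $\rho$, constants $\epsilon,\gamma>0$, a set $\mathcal B$ of logarithmic density $\rho/\theta$, and sample sizes $m=m(x)\asymp x^2/I(x)$ such that, for all large $x\in\mathcal B$,*

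$$\mathbb P\big(N_m(\epsilon x)\ge k\mid S_m>x\big)\ge1-e^{-\gamma I(x)}\tag{5}$$

*and*

$$\mathbb P(S_m>x)\ge\exp\big(-(1-\gamma)R_{k-1}(m,x)\big).\tag{6}$$

*If $\rho=\theta$, then $I(x)\asymp x^\rho$ and $\mathcal B$ contains every sufficiently large $x$.*

The proof is in Section V-D.

**Remark 2.** For $k=2$ and $\rho=\theta=3/4$, one may take a distribution whose far right tail is carried by the powers of $5$, with

$$\mathbb P(X\ge5^n)=\exp(-5^{3n/4}).$$

The levels just below $5^{n+1}$ appear the most favorable to a single jump. Measure sizes in units of $5^n$ and costs in units of $5^{3n/4}$. Choose $m$ so that a Gaussian displacement $g$ costs $0.145g^2$. The main competing costs are then as follows.

| Way of reaching level $5$ | Cost |
|---|---|
| Gaussian displacement only | $3.625$ |
| One jump of size $5$ | $5^{3/4}\approx3.344$ |
| One jump of size $1$, the rest Gaussian | $3.320$ |
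| Two jumps of size $1$, the rest Gaussian | $3.305$ |

So two jumps beat one even at these levels.

### C. The critical order

**Corollary 1.** *Let $k\ge2$ and $0<\rho<1$. The following are equivalent.*

1. *Every $X$ of lower order $\rho$, with mean zero and variance one, has levels $x_n\to\infty$ such that (3) holds for every choice of $m_n=o(x_n^2)$.*
2. *$\rho\le\theta_k$.*

*Proof.* If $\rho>\theta_k$, apply Theorem 2 with $\theta=\rho$. If $\rho\le\theta_k$, Lemma 2 below lets us choose $x_n\ge n$ in $\mathcal P_{\theta_k+1/n}$. Section V-C proves (3) for such sequences as well. ∎

## III. Discussion of the sharpness of Theorems 1 and 2

1. *The density of the exceptional levels.* Let $X$ have order $\rho\in(0,\theta_k)$. By Theorem 1, (3) holds outside a set of upper logarithmic density at most $\rho/\theta_k$. The same is true of (4) with any larger bound on the density. For the distributions of Theorem 2, an exceptional set for either statement must contain all large points of $\mathcal B$. Letting $\theta\downarrow\theta_k$ shows that $\rho/\theta_k$ cannot be lowered.

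2. *The sample sizes.* Let $0<\theta<1$ be arbitrary, and consider a sequence with $x\in\mathcal P_\theta$ and $m=o(x^2)$. At the end of Section V-C we show that, for every $\epsilon>0$,

$$\frac{x^2}{mH_m(x)}\to0\text{ or }\infty\quad\Longrightarrow\quad\mathbb P\big(N_m(\epsilon x)\ge2\mid S_m>x\big)\to0.\tag{7}$$

   Every distribution of order less than one has such peaks. Hence, in the case $\rho=\theta$ of Theorem 2, the sample sizes cannot be replaced by ones with $m\ll x^2/I(x)$ or $x^2/I(x)\ll m\ll x^2$. The thresholds $\theta_k$ come from the transition between the two regimes.

## IV. Comparison with existing results

### A. Theorems 1 and 2 of Bakhshizadeh, Maleki and de la Peña [1]

Put

$$v(L,\beta)=\mathbb E\big[X^2e^{\beta I(L)X_+/L};X\le L\big].$$

Theorem 2 of [1] gives $-\log\mathbb P(S_m>x)\sim I(x)$ in the range $\log m\ll I(x)\ll x^2/m$. It assumes that $\log x\ll I(x)\ll x$ and that $v(\cdot,\beta)$ is bounded for every $\beta<1$. Our Theorem 1 drops the condition on $v$ and covers all $m=o(x^2)$. In exchange it restricts the levels and the order, and Theorem 2 shows that both restrictions are necessary.

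Formula (3) is also more accurate than the inequality of [1] at the transition. Let $I(x)=x^\rho$ for large $x$, and let $x^2\sim2mI(x)$. Even with the ideal values $v=\beta=1$, Theorem 1 of [1] gives the exponent $\frac34I(x)$. In contrast,

$$\frac{R_1(m,x)}{I(x)}\to\min_{0\le u\le1}\{u^\rho+(1-u)^2\}>\tfrac34.$$

On the other hand, the inequality of [1] holds for finite samples, while our results are asymptotic.

Our examples limit the one-summand interpretation of [1], but do not contradict these two theorems. In Remark 2, for instance, $v(5^n,\beta)\to\infty$ whenever $\beta>5^{-3/4}$.

### B. The transition results of Nagaev [2] and Brosset et al. [3]

Suppose that $I(x)\sim ax^\rho$ with $0<\rho<1$. Under a mild additional moment condition, these works identify the exponent at the transition as $R_1(m,x)$. The form of (2) with $j=1$ comes from them. For such regular tails nothing changes at $\theta_2$. Theorem 2 shows that for $\rho>\theta_2$, weakening $I(x)\sim ax^\rho$ to $I(x)\asymp x^\rho$ can make the formula fail, for some sample size, at every large level.

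### C. The lower limits of Rudin [6] and of Denisov, Foss and Korshunov [7], [8]

These results are the closest to ours in spirit, since they need no regularity and hold along a sequence of levels. Theorem 1 of [8] concerns nonnegative heavy-tailed summands with finite mean $\mu$, and an independent number $\tau$ of them. It states that

$$\liminf_{x\to\infty}\frac{\mathbb P(S_\tau>x)}{\bar F(x)}=\mathbb E\tau$$

whenever $\mathbb P(a\tau>x)=o(\bar F(x))$ for some $a>\mu$. There the law of $\tau$ is fixed, and no threshold on the order appears. We require the same levels to serve all sample sizes up to $x^2$.

### D. The bounds of Hahn and Klass [9]

For arbitrary independent and identically distributed summands, [9] uses one truncation to construct a quantity $B$ with $C B^2\le\mathbb P(S_m\ge x)\le2B$, where $C>0$ is universal. This determines the exponent at every level, asymptotically within a factor of two. Formula (3) determines it within a factor $1+o(1)$, but only at peaks and under finite variance.

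## V. Proofs of our main results

### A. The density of peaks

**Lemma 2.** *The density bounds of Theorem 1 hold for every $\theta>0$.*

*Proof.* Fix $\eta>0$, and choose $s_0$ such that $J(e^s)\ge2/\eta$ for $s\ge s_0$. Since $I$ is nondecreasing, for $t\ge s\ge s_0$ we have

$$J(e^s)\le J(e^t)+2(t-s)\le J(e^t)e^{\eta(t-s)}.$$

Thus $\phi(s)=\log J(e^s)-\theta s$ satisfies $\phi(t)\ge\phi(s)-(\theta+\eta)(t-s)$ in this range. It follows that $M(s)=\inf_{0\le t\le s}\phi(t)$ is finite, nonincreasing and $(\theta+\eta)$-Lipschitz on $[s_0,\infty)$.

By definition, $e^s\in\mathcal P_\theta$ exactly when $\phi(s)=M(s)$. At any other $s\ge s_0$, the function $M$ is constant on a right neighborhood of $s$. Integrating $M'$ therefore gives

$$(\theta+\eta)\,\big|\{s\in[s_0,S]:e^s\in\mathcal P_\theta\}\big|\ge M(s_0)-M(S)\ge M(s_0)+\theta S-\log I(e^S).$$

Divide by $S$, take lower or upper limits, and let $\eta\downarrow0$. ∎

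### B. Upper and lower bounds by truncation

Call a sequence of pairs $(m,x)$ *admissible* if $m=o(x^2)$ and, for some constants $b\in(0,1]$ and $\vartheta\in(0,1)$,

$$J(y)\ge b\,(y/x)^\vartheta J(x)\qquad\text{for all }1\le y\le x.\tag{8}$$

Limits are taken along the sequence. Put

$$D=\log(x^2/m),\qquad H=H_m(x)=J(x)+D.$$

Both tend to infinity. Taking $y=1$ in (8), and using $D\le2\log x$, gives $H=O(x^\vartheta)=o(x)$. For $1/x\le u\le1$, (8) also gives

$$m\bar F(ux)\le u^{-2}e^{-D-bu^\vartheta J(x)},\qquad H_m(ux)\ge bu^\vartheta H+2\log u.\tag{9}$$

**Lemma 3.** *Consider an admissible sequence, and fix $\kappa,\delta>0$ with*

$$(\kappa+1)\delta^{1-\vartheta}\le b/2.\tag{10}$$

*Then, uniformly in $0\le\lambda\le\kappa H/x$,*

$$\mathbb E[e^{\lambda X};X\le\delta x]\le1+(1+o(1))\frac{\lambda^2}2+o(1/m).$$

*Proof.* Put $s=x/H$ and $z=x/D$. Then $s\to\infty$, and eventually $1\le s\le z\le\delta x$. By (10),

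$$(\kappa+1)u\le\min\{bu^\vartheta,1/2\}\qquad\text{for }0\le u\le\delta.\tag{11}$$

As in [1, Lemma 1], the inequality $e^t\le1+t+\frac12t^2e^{t_+}$ and $\mathbb EX=0$ give

$$\mathbb E[e^{\lambda X};X\le z]\le1+\frac{\lambda^2}2\,\mathbb E[X^2e^{\kappa X_+/s};X\le z].$$

The part of the last expectation on $\{X\le s\}$ tends to $1$ by dominated convergence.

For an integer $j\ge1$ with $js\le z$, apply (8) and (11) with $u=j/H\le1/D$. This gives

$$J(js)\ge(\kappa+1)uJ(x)=(\kappa+1)(j-uD)\ge(\kappa+1)(j-1).$$

The slice $\{js<X\le(j+1)s\}$ therefore contributes at most

$$4e^{\kappa(j+1)-J(js)}\le4e^{2\kappa+1-j}.$$

For each fixed $j$ the left side tends to zero, and the right side is summable. So these slices contribute $o(1)$ in total.

It remains to treat $z<X\le\delta x$. Take an integer $j\ge0$ with $u=(z+js)/x\le\delta$. Since $u\ge1/D$, (9) and (11) give

$$m\bar F(ux)\le D^2e^{-D/2}e^{-(\kappa+1)uH}.$$

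On the slice $\{ux<X\le ux+s\}$ we have $\lambda X\le\kappa uH+\kappa$. Since $uH\ge j$, summing over the slices gives

$$m\,\mathbb E[e^{\lambda X};z<X\le\delta x]\le e^\kappa D^2e^{-D/2}\sum_{j\ge0}e^{-j}\to0.\qquad∎$$

For a finite, possibly empty, list $\mathbf u=(u_1,\dots,u_\ell)$, define

$$\Psi_\eta(\mathbf u)=\sum_iH_m(u_ix)+\frac{x^2}{2m}\Big(1-\eta-\sum_iu_i\Big)_+^2.$$

**Lemma 4.** *Consider an admissible sequence. Fix $\eta\in(0,1)$, a number $\delta>0$ satisfying (10) with $\kappa=8/\eta$, a number $\epsilon\in[\delta,1]$, and a set $\mathcal J$ of nonnegative integers. Then*

$$-\log\mathbb P\big(S_m>x,\ N_m(\epsilon x)\in\mathcal J\big)\ge(1-o(1))\min\Big\{2H,\ \inf_{\mathbf u}\Psi_\eta(\mathbf u)\Big\}-O(1).$$

*The infimum is over lists with entries in $[\delta,1]$ such that $\#\{i:u_i\ge\epsilon\}\in\mathcal J$.*

*Proof.* By (9), eventually $m\bar F(\delta x)\le e^{-b\delta^\vartheta H/2}$. With $L=\lceil4/(b\delta^\vartheta)\rceil$, it follows that

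$$\mathbb P(N_m(\delta x)\ge L)\le(m\bar F(\delta x))^L\le e^{-2H}.$$

Choose a finite grid in $[\delta,1]$ that contains $\delta,\epsilon,1$ and has mesh at most $\eta/(2L)$. To each summand $X_i>\delta x$ attach the largest grid point $u$ with $ux<X_i$. Then $X_i>\epsilon x$ exactly when $u\ge\epsilon$. On $\{N_m(\delta x)<L\}$ only boundedly many lists can arise, so it suffices to treat one list $\mathbf u$.

A union bound over the positions of the large summands contributes the factor

$$\prod_im\bar F(u_ix)=\exp\Big(-\sum_iH_m(u_ix)\Big).$$

If $\sum u_i\ge1-\eta$, this is already $e^{-\Psi_\eta(\mathbf u)}$.

Otherwise no entry equals $1$, so the large summands total at most $(\sum u_i+\eta/2)x$. The remaining summands are each at most $\delta x$, and their sum must exceed $gx$, where $g=1-\eta/2-\sum u_i>\eta/2$. Apply Markov's inequality and Lemma 3 with $\lambda=\min\{gx/m,\kappa H/x\}$. Since $m\lambda^2\le\lambda gx$, this contributes a further factor of at most

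$$\exp\big(-(1-o(1))\lambda gx/2+o(1)\big).$$

Finally, $\lambda gx/2\ge\min\{g^2x^2/(2m),2H\}$. ∎

**Lemma 5.** *Let $m=o(x^2)$. Then*

$$-\log\mathbb P(S_m>x)\le H_m(x)+O(1).\tag{12}$$

*If also $x=o(m)$, then for every fixed $j\ge1$,*

$$-\log\mathbb P(S_m>x)\le R_j(m,x)+o(x^2/m).\tag{13}$$

*Proof.* Put $p=\inf_{n\ge0}\mathbb P(S_n\ge0)$. Each term is positive and the terms tend to $1/2$, so $p>0$. For $y>0$, let $Z$ count the indices $i\le n$ with $X_i>y$ and $S_n-X_i\ge0$. Then

$$\mathbb EZ\ge pn\bar F(y),\qquad\mathbb EZ^2\le n\bar F(y)+(n\bar F(y))^2.$$

By the Cauchy–Schwarz inequality,

$$\mathbb P(S_n>y)\ge\mathbb P(Z>0)\ge\tfrac12p^2\min\{1,n\bar F(y)\}.\tag{14}$$

This proves (12).

For (13) we use a standard blocking argument. Fix $0<\eta<1/(2j)$ and $T\ge1$, and take any $y_1,\dots,y_j\ge0$. Set aside $j$ blocks of $\lfloor\eta m\rfloor$ summands. By (14), or by the definition of $p$ when $y_i=0$, the $i$th block has sum at least $y_i$ with probability at least $(p^2\eta/4)e^{-H_m(y_i)}$.

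Let $m'\ge(1-j\eta)m$ be the number of remaining summands, and put $g=(1-\sum y_i/x)_+$. Divide these summands into $n=\lfloor x^2/(m'T^2)\rfloor$ blocks whose sizes differ by at most one. Both $n$ and $m'/n$ tend to infinity. By the central limit theorem, each block sum exceeds $gx/n$ with probability $\bar\Phi(gT)+o(1)$, uniformly in $g\in[0,1]$. Here $\bar\Phi$ is the standard normal tail, and $-\log\bar\Phi(t)\le(t+1)^2/2+1$ for $t\ge0$.

All these events are independent, and together they imply $S_m>x$. Hence

$$-\log\mathbb P(S_m>x)\le\sum_iH_m(y_i)+\frac{x^2}m\Big(\frac{g^2}2+O(\eta+1/T)+o(1)\Big),$$

uniformly in the $y_i$. Take the infimum, and then let $\eta\downarrow0$ and $T\to\infty$. ∎

### C. Proof of Theorem 1

The density bounds are Lemma 2. For the rest, consider a sequence with $m=o(x^2)$ and $x\in\mathcal P_{\theta+o(1)}$. This extra generality is what Corollary 1 needs. The sequence is eventually admissible, with $b=1$ and any $\vartheta\in(\theta,1)$. Put

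$$h(u)=\frac{H_m(ux)}H,\qquad c=\frac{x^2}{2mH},\qquad r=\frac{R_{k-1}(m,x)}H\le1.$$

Apply (9) with the exponent $\theta+o(1)$. For each fixed $\delta>0$, it gives nonnegative numbers $\tau\to0$ such that

$$h(u)\ge(1-\tau)u^\theta\qquad\text{for }\delta\le u\le1.\tag{15}$$

In particular, $h(u)\ge u-o(1)$ uniformly on $[0,1]$.

*Step 1: the lower bound on the probability.* In (2) with $j=k-1$, either $\sum y_i\le x/2$ or some $y_i\ge x/(2k)$. Hence

$$r\ge\min\{c/4,\ 1/(2k)-o(1)\},$$

and so $rH\to\infty$. We claim that

$$-\log\mathbb P(S_m>x)\le(1+o(1))\,rH.\tag{16}$$

By passing to subsequences, it suffices to treat two cases.

- If $c$ is bounded, then $x/m=2cH/x\to0$ and $x^2/m=O(rH)$. So (16) follows from (13).
- If $c\to\infty$, any choice of the $y_i\le x$ in (2) with value at most $H$ has $\sum y_i\ge(1-o(1))x$. Since $h(u)\ge u-o(1)$, we get $r\to1$. So (16) follows from (12).

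*Step 2: the upper bound on the probability.* Fix $\eta$ and $\delta$ as in Lemma 4, and put $\omega=(1-\tau)(1-\sqrt\eta)^2$. We claim that every list $\mathbf u=(u_1,\dots,u_\ell)$ in $[\delta,1]$ satisfies

$$\Psi_\eta(\mathbf u)\ge\omega rH.\tag{17}$$

Let $g=1-\sum u_i$. If $g\le\sqrt\eta$, then (15) gives

$$\Psi_\eta(\mathbf u)/H\ge(1-\tau)\sum_iu_i^\theta\ge(1-\tau)(1-\sqrt\eta),\tag{18}$$

which suffices because $r\le1$.

If $g>\sqrt\eta$, then $g-\eta\ge(1-\sqrt\eta)g$. Define $f$ as in Lemma 1 with $a_i=h(u_i)/(1-\tau)$. Then

$$\Psi_\eta(\mathbf u)/H\ge\omega f(\{1,\dots,\ell\}).\tag{19}$$

We have $a_i\ge u_i^\theta\ge u_i^{\theta_k}$. Also $a_i\ge h(u_i)$, so $f(A)\ge r$ whenever $|A|<k$. Lemma 1 now gives (17).

Apply Lemma 4 with no restriction on the count, and let $\eta\downarrow0$. Together with (16), this proves (a).

*Step 3: the extra cost of $k$ jumps.* Let $\theta<\theta_k$. We may assume $\epsilon\le1/4$. Take $\delta\le\epsilon$, and put

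$$\gamma=\min_{\epsilon\le u\le1-\epsilon}(u^\theta-u^{\theta_k})\in(0,1/2].$$

Suppose that $\mathbf u$ has at least $k$ entries of size at least $\epsilon$, and mark $k$ of them. We improve (17) to

$$\Psi_\eta(\mathbf u)\ge\omega(r+\gamma)H.\tag{20}$$

First let $g\le\sqrt\eta$. If some marked entry $u$ is at most $1-\epsilon$, then $u^\theta\ge u+\gamma$, and so $\sum u_i^\theta\ge1-\sqrt\eta+\gamma$. Otherwise two entries exceed $3/4$, and $\sum u_i^\theta\ge3/2\ge1+\gamma$. In both cases the first inequality of (18) gives (20).

Now let $g>\sqrt\eta$. Then $\sum u_i<1$, so every marked entry lies in $[\epsilon,1-\epsilon]$. Subtract $\gamma$ from each marked $a_i$. The hypothesis of Lemma 1 still holds. The value of $f$ falls by $k\gamma$ on the full set, and by at most $(k-1)\gamma$ on sets with fewer than $k$ elements. Hence

$$f(\{1,\dots,\ell\})-k\gamma\ge r-(k-1)\gamma,$$

and (19) gives (20).

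The constant $\gamma$ does not depend on $\eta$, and $r+\gamma\le2$. For small enough $\eta$, Lemma 4, (16) and (20) therefore give, eventually,

$$\mathbb P\big(N_m(\epsilon x)\ge k\mid S_m>x\big)\le e^{-\gamma H/2}\to0.$$

It remains to consider sequences with $ax^2\le m\le x^2$ for some $a>0$. There $\mathbb P(S_m>x)$ is bounded away from zero by the central limit theorem, while

$$\mathbb P(N_m(\epsilon x)\ge1)\le x^2\bar F(\epsilon x)\to0.$$

Every sequence with $m\le x^2$ has a subsequence of one of these two types. This proves (b). ∎

*Proof of (7).* Inequality (15) holds for any $\theta<1$. If $c\to0$, then (13) gives $\mathbb P(S_m>x)\ge e^{-o(H)}$, whereas $m\bar F(\epsilon x)\le e^{-(\epsilon^\theta-o(1))H}$ for $\epsilon\le1$.

If $c\to\infty$, lists with $g>\sqrt\eta$ have $\Psi_\eta/H\to\infty$ uniformly. For the other lists, the first case of Step 3 applies with $k=2$ and $\gamma=\min_{\epsilon\le u\le1-\epsilon}(u^\theta-u)$. It gives $\Psi_\eta\ge\omega(1+\gamma)H$. Lemma 4 and (12) complete the proof. ∎

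### D. Proof of Theorem 2

Since $\theta>\theta_k$, (1) provides a number $q>k$ with

$$q^\theta>k+\frac{(q-k)^2}{2(q-k)+1}.\tag{21}$$

Any such $q$ will do. For $k=2$ and $\theta=3/4$, one may take $q=5$.

Let $\mathcal Q=\{q^n:n\in\mathbb Z\}$. For a finite list $A$ of elements of $\mathcal Q$, with repetitions allowed, write $|A|$ for its length and put

$$\Sigma(A)=\sum_{a\in A}a,\qquad w(A)=\sum_{a\in A}a^\theta,\qquad C_{c,t}(A)=w(A)+c\,(t-\Sigma(A))_+^2.$$

Define

$$W_c(t)=\min_{|B|<k}C_{c,t}(B).$$

Padding with zeros identifies these lists with points of the closed set $(\mathcal Q\cup\{0\})^{k-1}$, on which $w$ has compact sublevel sets. So the minimum is attained. The functions $t\mapsto C_{c,t}(B)$ are uniformly Lipschitz on bounded intervals, so $W_c$ is continuous.

**Lemma 6.** *For every $t>0$ there are $c>0$ and a finite list $A$ such that $C_{c,t}(A)<W_c(t)$.*

*Proof.* Let $B^*$ minimize $w$ among the lists with $|B|<k$ and $\Sigma(B)\ge t$, and put $V=w(B^*)$. Write its smallest entry as $qu$, and let $B_0$ be the list of its other entries. By minimality,

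$$0<t-\Sigma(B_0)\le qu.$$

Let $A_0$ consist of $B_0$ and $k$ copies of $u$. Since $k<q^\theta$, we have $w(A_0)<V$.

*Case 1: $t-\Sigma(B_0)\le ku$.* Then $C_{c,t}(A_0)=w(A_0)<V$ for every $c$. Moreover, $W_c(t)\to V$ as $c\to\infty$. Indeed, $W_c(t)\le V$, so the minimizers stay in a compact set and each of their limit points has sum at least $t$. Any large $c$ therefore works.

*Case 2: $t-\Sigma(B_0)=(k+g)u$ with $0<g\le q-k$.* The function $g^2/(2g+1)$ is increasing. By (21) we can therefore choose $c'$ with

$$c'(2g+1)>1,\qquad k+c'g^2<q^\theta.$$

Put $c=c'u^{\theta-2}$. Then

$$C_{c,t}(A_0)=w(B_0)+(k+c'g^2)u^\theta<V.$$

Let $B$ attain $W_c(t)$. If $\Sigma(B)\ge t$, then $W_c(t)\ge V$ and we take $A=A_0$. Assume from now on that $\Sigma(B)<t$.

We need a separation property. Consider two lists of length less than $k$, with all entries at least $qu$. Their sums are either equal or at least $qu$ apart. To see this, let $a$ be the largest value whose multiplicities in the two lists differ. If $a=qu$, the claim is clear. Otherwise $a\ge q^2u$, and the sums differ by at least

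$$a-(k-1)a/q\ge(q-k+1)qu\ge qu.$$

Let $B'$ consist of the entries of $B$ that are at least $qu$. Since $\Sigma(B')<t\le\Sigma(B_0)+qu$, separation gives $\Sigma(B')\le\Sigma(B_0)$. The other entries of $B$ total at most $(k-1)u$. Hence

$$t-\Sigma(B)\ge(g+1)u.$$

Appending one copy of $u$ to $B$ thus changes $C_{c,t}$ by at most $u^\theta(1-c'(2g+1))<0$. We take $A$ to be the resulting list. ∎

By continuity and compactness, there are finitely many pairs $(c,A)$, and constants $\gamma_0>0$ and $\eta\in(0,1)$, such that for each $t\in[1,q]$ one of the pairs satisfies

$$C_{c,t}(A)+\gamma_0\le W_c((1-\eta)t).\tag{22}$$

Fix an integer $d\ge1$ such that all entries of these lists lie in $[q^{-d},q^d]$.

*The distribution.* Put

$$\mathcal N=\{n\ge1:\sqrt n-\lfloor\sqrt n\rfloor\le\rho/\theta\},\qquad\nu(n)=|\mathcal N\cap[1,n]|,\qquad I_n=q^{\theta\nu(n)}.$$

Then $\nu(n)\sim\rho n/\theta$, and $\mathcal N\cap[1,n]$ consists of $O(\sqrt n)$ runs of consecutive integers.

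For $n\ge n_0$, give each of the points $\pm q^n$ the mass $e^{-I_n}-e^{-I_{n+1}}$. If $n_0$ is large, these atoms contribute less than $1$ to the second moment. Put the remaining mass equally on two points $\pm a_0$, with $a_0\in(0,1]$ chosen to make the variance one. Then

$$I(y)=I_n\qquad\text{for }q^{n-1}\le y<q^n,\ n\ge n_0.\tag{23}$$

So $X$ has order $\rho$. We have $I(x)\le(qx/y)^\theta I(y)$ for $q^{n_0-1}\le y\le x$, and $J\asymp I$ on $[1,\infty)$. Hence (8) holds for all $x$, with $\vartheta=\theta$ and a single constant $b$.

Let $\mathcal B$ be the union of the intervals $[q^n,q^{n+1})$ over those $n$ with $\{n-d,\dots,n+d\}\subset\mathcal N$. Its logarithmic density is $\rho/\theta$. If $\rho=\theta$, then $\mathcal N$ contains every positive integer. In that case $\mathcal B$ contains all large $x$, and $x^\rho\le I(x)\le(qx)^\rho$ for large $x$.

*The sample size.* Write $x\in\mathcal B$ as $x=tq^n$ with $1\le t<q$. Choose $(c,A)$ as in (22), and put

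$$m=\Big\lceil\frac{q^{2n}}{2cI_n}\Big\rceil,\qquad W=W_c((1-\eta)t)\le q^\theta.$$

Then $I(x)=q^\theta I_n$ and $m\asymp x^2/I(x)$. Also $x=o(m)$, $m=o(x^2)$ and $\log m=o(I_n)$. Every sequence of such pairs with $x\to\infty$ is admissible, so the estimates below hold as $x\to\infty$ in $\mathcal B$.

*Fewer than $k$ jumps.* For $0<y\le x$, let $a$ be the least element of $\mathcal Q$ greater than $y/q^n$. Then $a\le q$. If $y\ge q^{n_0-1}$, (23) gives $I(y)\ge a^\theta I_n$, because $n+1\in\mathcal N$ and the increments of $\nu$ are at most one. For smaller $y$ we have $a^\theta=o(1)$. In both cases

$$H_m(y)\ge(a^\theta-o(1))I_n,$$

uniformly in $y$. Rounding each jump up in this way can only reduce the Gaussian term. Consequently $R_{k-1}(m,x)$, and $\Psi_\eta(\mathbf u)$ for every list in $(0,1]$ with fewer than $k$ entries, are at least $(W-o(1))I_n$.

Apply Lemma 4 with $\epsilon=\delta$ and $\mathcal J=\{0,\dots,k-1\}$. The choice of $\delta$ depends only on $b$, $\theta$ and $\eta$. Since $WI_n\le I(x)\le2H$ eventually, we obtain

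$$\mathbb P\big(S_m>x,\ N_m(\epsilon x)<k\big)\le e^{-(W-o(1))I_n}.\tag{24}$$

*The jumps in $A$.* Apply (13) with $j=|A|$, using in (2) the values $y=aq^n-1$ for $a\in A$. By the definition of $\mathcal B$, they satisfy $H_m(y)\le a^\theta I_n$ for large $n$. Together with (22), this gives

$$-\log\mathbb P(S_m>x)\le(C_{c,t}(A)+o(1))I_n\le(W-\gamma_0+o(1))I_n.\tag{25}$$

Set $\gamma=\gamma_0/(2q^\theta)$. Comparing (24) with (25) proves (5). Finally, $(W-o(1))I_n\le R_{k-1}(m,x)\le q^\theta I_n$, so (25) also proves (6). ∎

## VI. Conclusion

For distributions with finite variance and order $\rho<\theta_k$, a Gaussian fluctuation and at most $k-1$ big jumps give the correct exponent for all $m=o(x^2)$, outside a set of levels of upper logarithmic density at most $\rho/\theta_k$. Neither the density nor the threshold can be improved. In particular, the one-summand description behind [1] extends to irregular tails, along suitable levels, up to order $\theta_2\approx0.739$ and no further.

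At the critical order itself, Corollary 1 settles the logarithmic asymptotics, but we do not decide the conditional statement (4). It would also be of interest to find the corresponding thresholds for sums of random vectors.
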